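# A performance bound for submodular maximization that is always valid and nearly exact for local problems, with application to multi-agent coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance bounds indicate how close a greedy solution of a cardinality-constrained submodular maximization problem is to the optimum. Known bounds can be pessimistic even when that solution is optimal. This paper constructs a randomized bound that uses only evaluations of the objective and is valid, on every run, for every normalized monotone submodular function. Its expected value is at least $1-\varepsilon$ times the true performance ratio whenever the problem is *local*. Locality means that, after conditioning on a sparse random sample, every set of options splits into groups of bounded size whose values nearly add. For local problems the method also returns a near-optimal solution. The running time is polynomial for fixed accuracy and group-size bounds, with a very large exponent. Locality is proved for planar multi-agent coverage with bounded local obstacle complexity and sufficiently many candidate positions. It is also proved for pseudo-disk sensors with reliability bounded below, and for a class of information objectives on planar Markov random fields. Finally, the exponent is shown to be necessarily unbounded as $\varepsilon\to0$.

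*Keywords:* Submodular maximization; Performance bounds; Multi-agent systems; Coverage control

## 1. Introduction

When an objective has diminishing returns, a natural way to select $N$ options is to add them greedily. The result attains at least a fraction $\beta_f=1-(1-1/N)^N$ of the optimum (Nemhauser, Wolsey, & Fisher, 1978). On a particular problem it is often much better. A *performance bound* is a computable number that proves this.

Welikala, Cassandras, Lin, and Antsaklis (2022) obtained such a bound by continuing the greedy algorithm beyond $N$ iterations. Their bound needs no assumption beyond monotonicity and submodularity. In their coverage experiments it is high for weak and for strong sensors, and it dips in between. A dip can mean that the greedy solution is poor, or only that the bound is loose. We ask whether a bound with the same unconditional validity can distinguish these cases by approaching the true ratio.

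This is impossible for all submodular functions at once with polynomially many evaluations (Nemhauser & Wolsey, 1978). We show that it is possible for all *local* problems (Definition 1). Locality is a property of the set function and does not refer to any geometric representation. It allows weak submodularity, in which values nearly add, strong submodularity, in which a sparse sample saturates the objective, and arbitrary submodular behavior within small groups.

Our main result, Theorem 1, is a randomized algorithm that returns a solution and an upper bound on the optimum.

- The upper bound is correct on every run, whether or not the problem is local.
- For a local problem, the expected gap between the bound and the solution's value is at most $\varepsilon$ times the optimum.

The algorithm sees only function values. It runs in polynomial time once $\varepsilon$ and the group-size bounds are fixed. To our knowledge, no earlier bound of this generality is known to approach the true ratio even for obstacle-free planar coverage. The result is theoretical, since the degree of the polynomial is far too large for practical use.

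Section 2 fixes notation and defines locality, and Section 3 reviews earlier work. The bound is developed in Section 4 and applied in Section 5. Section 6 concludes.

## 2. Preliminaries

Let $X$ be a ground set of $M$ options. Let $f:2^X\to\mathbb R_{\ge0}$ be a *polymatroid* function, that is, normalized, monotone and submodular. Write $\Delta f(A|S)=f(A\cup S)-f(S)$. This quantity is subadditive in $A$, is non-increasing in $S$, and obeys the chain rule $\Delta f(A\cup B|S)=\Delta f(A|S)+\Delta f(B|A\cup S)$.

**Submodular maximization problem.** For $1<N<M$, we seek

$$f^*=\max\{f(Y):Y\subseteq X,\ |Y|\le N\},\tag{1}$$

and we assume $f^*>0$. Let $Z^i$ be the greedy set after $i$ iterations, and let $Y^G=Z^N$. Any number $\alpha\ge f^*$ gives the performance bound $f(Y^G)/\alpha\le f(Y^G)/f^*$.

**Redundancy and locality.** The *redundancy* of a finite family $\mathcal P=(P_j)$ of sets, given $S$, is

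$$\rho(\mathcal P|S)=\sum_j\Delta f(P_j|S)-\Delta f\Big(\bigcup_jP_j\,\Big|\,S\Big).\tag{2}$$

**Lemma 1.** *Redundancy is nonnegative and does not decrease when the sets $P_j$ are enlarged.*

**Proof.** It vanishes when all the sets are empty. Adding $a$ to $P_i$ changes it by $\Delta f(a|P_i\cup S)-\Delta f(a|\bigcup_jP_j\cup S)\ge0$. ∎

An *$\eta$-sample* of a set keeps each element independently with probability $\eta$. Put

$$\Lambda(S)=\max_{y\in X}\Delta f(y|S)+f^*/N.$$

**Definition 1.** Let $b$ map $(0,1)$ to the positive integers. Problem (1) is *$b$-local* if, for all $\eta\in(0,1)$ and $S,W\subseteq X$,

$$\mathbb E\,\min_{\mathcal P}\rho(\mathcal P|S\cup T)\le\eta\,(|W|+N)\,\Lambda(S).\tag{3}$$

Here $T$ is an $\eta$-sample of $W$, and $\mathcal P$ ranges over the partitions of $W$ into parts of size at most $b(\eta)$.

The partitions for different sets $W$ need not be related, and none of them is given to the algorithm.

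Running time counts evaluations of $f$, arithmetic operations, and solutions of explicit linear or convex quadratic programs of polynomial size. We use the following standard guarantee for projected online gradient ascent (Zinkevich, 2003).

**Lemma 2.** *Let $\mathcal Q\subseteq[0,1]^n$ be a polytope. In round $t$ the method chooses $z^t\in\mathcal Q$ and then receives an arbitrary affine function $L^t$ with linear coefficients in $[0,r]$. After $(rn)^2$ rounds, the maximum over $\mathcal Q$ of the average of the $L^t$ exceeds the average of the values $L^t(z^t)$ by at most $1$.*

## 3. A brief review of existing performance bounds

### 3.1. Curvature bounds

Total and greedy curvature (Conforti & Cornuéjols, 1984) and partial curvature (Liu, Chong, & Pezeshki, 2018) improve $\beta_f$ when no marginal gain falls very far. Elemental curvature (Wang, Moran, Wang, & Pan, 2016) improves it when every marginal gain falls. Each is an extremum, so a single unfavorable pair of options can remove the improvement. Welikala and Cassandras (2024) compare these measures on coverage problems.

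### 3.2. Computed upper bounds on the optimum

Leskovec et al. (2007) bound $f^*$ by $f(S)$ plus the $N$ largest marginal gains at $S$. The extended greedy curvature $\alpha_u$ of Welikala et al. (2022) is the least of three kinds of upper bound:

- the preceding bound at $S=Z^{nN}$;
- the quantities $f(Z^{nN})+[f(Z^{(n+1)N})-f(Z^{nN})]/\beta_f$;
- the value $f(X)$.

It gives $\beta_u=f(Y^G)/\alpha_u$. Balkanski, Qian, and Singer (2021) and Chakrabarty and Cote (2023) use duality to obtain bounds that perform very well empirically. The factors proved for them are $1/2$ and $\beta_f$, respectively. Section 5.4 shows that no unconditionally valid bound of fixed polynomial cost can approach the true ratio.

### 3.3. Approximation schemes for structured problems

Separators (Lipton & Tarjan, 1980) and shifted grids (Hochbaum & Maass, 1985) yield approximation schemes for many explicitly given problems. Chaplick, De, Ravsky, and Spoerhase (2016) prove that local search does so for maximum coverage with separable exchange graphs. See Bhore, Chan, and Manurangsi (2026) for recent work on geometric coverage. Romero, Wrochna, and Živný (2023) prove that linear programming hierarchies are nearly exact on related classes of constraint problems.

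These results concern objectives of a specified form. An upper bound valid for every polymatroid function must use the observed values alone to exclude a better solution among the sets never evaluated.

Definition 1 is modeled on hyperfiniteness of graphs (Elek, 2007). Our proof also borrows conditioning on a random sample (as in Raghavendra & Tan, 2012), sample compression (Littlestone & Warmuth, 1986), and the removal of sets with small boundary (Hassidim, Kelner, Nguyen, & Onak, 2009).

## 4. The new performance bound

The construction bounds $f(Y)$ by splitting $Y$ into small sets and adding their marginal values. A fractional solution that scores well under this bound is then rounded. If rounding loses much value, the rounded set reveals overlap and is kept as a set of *anchors*. The anchors guide a better splitting at the next level. A potential function limits the total loss across the levels.

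Fix $\varepsilon\in(0,1)$ and $b$. Put $\theta=\varepsilon/22$, $\xi=\theta^2$ and $q=\lceil\theta N\rceil$. Small $N$ will be handled by exhaustive search, so assume $N\ge1/\theta$. Then $q\le2\theta N\le N/2$. Define

$$\omega=f(Y^G)/q,\qquad g(A)=\Delta f(A|Z^q)/\omega,\qquad g(A|S)=g(A\cup S)-g(S).$$

The function $g$ is a polymatroid function. Greedy gains are non-increasing, so $g(A)\le|A|$.

Throughout this section, redundancy is computed with $g$. Since $f^*\le2f(Y^G)$, we have $\Lambda(Z^q\cup S)\le2\omega$. For a $b$-local problem, (3) therefore gives

$$\mathbb E\min_{\mathcal P}\rho(\mathcal P|S\cup T)\le2\eta(|W|+N).\tag{4}$$

### 4.1. Preliminary theoretical results

An *item of order $r$* is a nonempty set of at most $r$ options. A *plan of order $r$* gives each such item a weight $w_A\ge0$, subject to

$$\sum_{A\ni y}w_A\le1\quad(y\in X),\qquad\sum_Aw_A|A|\le N.$$

An integer plan is thus a partition of a feasible set $Y$ into items.

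A *majorant of order $r$* is an affine function $L(w)=c+\sum_Ap_Aw_A$, with $c\ge0$ and $0\le p_A\le|A|$, such that $L(w)\ge g(Y)$ whenever $w$ is an integer plan that partitions $Y$. Convex combinations of majorants are majorants. By subadditivity, so is

$$L_S(w)=g(S)+\sum_Aw_A\,g(A|S)\tag{5}$$

for every $S$. Our potential is the value in a plan that a set $W$ does not already supply:

$$\Psi(w,W)=\sum_Aw_A\,g(A|W)\in[0,N].\tag{6}$$

A *localization* of order $r$ consists of the following data.

1. A set $W^+$ of anchors and a set $S\subseteq X$.
2. A partition of every item $A$, including those of weight zero, into *fragments* $B$. A fragment is identified by the pair $(A,B)$.
3. A finite set of labels, a label $i(A,B)$ for each fragment, and a possibly empty set $W_i\subseteq W^+$ for each label, such that $W^+\subseteq S\cup\bigcup_iW_i$.

For a plan $w$, the *load* of label $i$ is $\operatorname{load}_i(w)=\sum_{i(A,B)=i}w_A|B|$. The *cost* of the localization is

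$$\Gamma=2|S|+\sum_ig(W_i|S)+\sum_{(A,B)}w_A\,g(B|W_{i(A,B)}\cup S)-g(W^+).\tag{7}$$

The next lemma is the only place where locality is used.

**Lemma 3.** *For each $r\ge1$ there are integers $k\ge r$ and $N_r$, depending only on $r,\xi,b$, with the following property. Let $N\ge N_r$, let $w$ be a plan of order $r$, and let $|W|\le rN$. A randomized polynomial-time procedure returns a localization with $|W^+|\le2rN$ and all loads at most $k$. If the problem is $b$-local, then*

$$\mathbb E\,\Gamma\le\Psi(w,W)+15\xi N.\tag{8}$$

**Proof.** Set

$$\eta_1=\frac{\xi}{13r},\quad b_1=b(\eta_1),\quad\tau=\frac{\xi}{4rb_1},\quad\zeta=\frac{\xi}{2r^2},\quad\gamma=\frac{\tau\xi^2}{8r^4}.$$

Choose an integer $K\ge8r$ with $K^{10r^2}e^{-\gamma K/16}\le\gamma$. Then set

$$\eta_2=\frac{\xi\tau^2\gamma^2}{96r^2(K+3)},\quad b_2=b(\eta_2),\quad k=\lceil rb_2/\xi\rceil,\quad N_r=\lceil4/(\xi\tau)\rceil.$$

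A *draw* returns item $A$ with probability $w_A/N$, and the empty set with the remaining probability. The partitions supplied by (4) appear only in the analysis. The procedure itself is defined for every $f$.

*Step 1: small witnesses.* Take independent draws $A_1,\dots,A_N$ and put $W^+=W\cup\bigcup_jA_j$. Take an independent $\eta_1$-sample $T_1$ of $X$, and put $S_1=T_1\cap W^+$. Fix an order on $X$. Order the anchors accordingly, and do the same within each item, except that the item's elements in $T_1$ come first.

A *task* is a pair $(a,Q)$ consisting of an option and a set. There are two kinds.

- Each anchor $a$ has a task of weight $1$, where $Q$ is the set of earlier anchors.
- Each element $a$ of an item $A$ has a task of weight $w_A$, where $Q$ consists of $W^+$ and the earlier elements of $A$.

The *price* of a task at a set $S$ is

$$\min_{C\subseteq Q}\ \big[g(a|C\cup S)+\tau|C|\big].$$

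A minimizer $C$, selected by a fixed rule, is its *witness*, and $C\cup\{a\}$ is its *support*. Prices are at most $1$. Hence $|C|\le1/\tau$, and witnesses can be found by enumeration. Prices do not increase when $S$ or $Q$ grows.

Let $\Pi$ be the weighted sum of all prices at $S_1$. We claim that

$$\mathbb E[\Pi-g(W^+)]\le\Psi(w,W)+2\xi N.\tag{9}$$

Apply (4) to $W^+$ and its sample $S_1$. It gives a partition $\mathcal P_1$, with parts of size at most $b_1$, whose redundancy $\rho_1=\rho(\mathcal P_1|S_1)$ has mean at most $6\eta_1rN$. Put

$$h(E)=\sum_{P\in\mathcal P_1}g(E\cap P|S_1).$$

For an anchor, one choice of $C$ is the set of earlier anchors in its part. The anchor prices therefore sum to at most

$$h(W^+)+2\tau b_1rN\le g(W^+)+\rho_1+2\tau b_1rN.$$

Let $c(A;U,S)$ be the sum of the prices in item $A$ at $S$, with $U$ in place of $W^+$. Write

$$U_j=W\cup A_1\cup\dots\cup A_j,\qquad S^{(j)}=T_1\cap\Big(W\cup\bigcup_{i\ne j}A_i\Big).$$

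For a fresh draw $A_0$, we have $c(A_0;W^+,S_1)\le c(A_0;U_{j-1},S^{(j)})$. The right side has the same distribution as $c(A_j;U_{j-1},S^{(j)})$.

To bound this last quantity, use $C=\emptyset$ for $a\in A_j\cap T_1$. For any other $a\in A_j$, let $C$ consist of $A_j\cap T_1$ and all elements of $Q$ in the part of $a$. Then $C\cup S^{(j)}\supseteq S_1$, and the chain rule gives

$$c(A_j;U_{j-1},S^{(j)})\le h(U_j)-h(U_{j-1})+|A_j\cap T_1|+\tau(b_1+r)|A_j|.$$

Since $h(W)\ge g(W|S_1)$, the differences sum to

$$h(W^+)-h(W)\le g(W^+|W\cup S_1)+\rho_1\le\sum_jg(A_j|W)+\rho_1.$$

The weighted item prices have mean $N\,\mathbb E\,c(A_0;W^+,S_1)$. By the preceding estimates, this is at most

$$\Psi(w,W)+\mathbb E\rho_1+\eta_1N+\tau(b_1+r)N.$$

Together with the anchor prices, the error is at most $13\eta_1rN+4\tau rb_1N=2\xi N$. This proves (9).

*Step 2: few witnesses cross a partition of a large sample.* Take a *pool* of $KN$ new independent draws. Let $V$ be the union of $W^+$ and the pool. Take an $\eta_2$-sample $T_2$ of $V$, and set $S^0=S_1\cup T_2$.

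Give each anchor task *empirical weight* $1$, and each task of each pool draw empirical weight $1/K$. The total is at most $3rN$.

Perform $m=\lceil\xi\tau N/4\rceil$ steps. At step $t=0,\dots,m-1$, select at most one task, each with probability equal to its empirical weight divided by $3rN$. Add its support, computed at $S^t$, to obtain $S^{t+1}$. If no task is selected, put $S^{t+1}=S^t$. These steps add at most $2m/\tau\le\xi N$ options. Finally, let $S_2=S^t$ for a uniformly random $t\in\{0,\dots,m-1\}$.

By (4), there is a partition $\mathcal P$ of $V$, determined before these steps, with parts of size at most $b_2$ and

$$\mathbb E\,\rho(\mathcal P|S^0)\le2\eta_2(K+3)rN.$$

Call a task *cut* if its support meets two parts. Write $\mathcal P\cap E$ for the family $(P\cap E)_{P\in\mathcal P}$, and $E_t$ for the union of the supports added before step $t$. By Lemma 1, $\rho(\mathcal P\cap E_t|S^0)$ is non-decreasing in $t$ and never exceeds $\rho(\mathcal P|S^0)$.

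Suppose that step $t$ selects a cut task with support $E=C\cup\{a\}$. Let $P_a$ be the part containing $a$. The increase at this step is

$$\begin{aligned}
\sum_Pg\big(P\cap E\,\big|\,(P\cap E_t)\cup S^0\big)-g(E|S^t)
&\ge\rho(\mathcal P\cap E|S^t)\\
&\ge\rho(\mathcal P\cap E|S^t)-\rho(\mathcal P\cap C|S^t)\\
&=g(a|(C\cap P_a)\cup S^t)-g(a|C\cup S^t)\\
&\ge\tau.
\end{aligned}$$

The last inequality holds because $C$ is a minimizer and $C\cap P_a$ is a proper subset of it. Consequently, the empirical weight $\chi$ of the tasks cut at $S_2$ satisfies

$$\mathbb E\chi\le\frac{3rN}{\tau m}\cdot2\eta_2(K+3)rN\le\gamma^2N/4.$$

Also $\mathbb E|T_2|\le\gamma N$. By Markov's inequality, with probability at least $1-2\gamma$,

$$\chi\le\gamma N/4\quad\text{and}\quad|T_2|\le N.\tag{10}$$

*Step 3: from the pool to the whole plan.* Compute the witnesses of all tasks at $S_2$. Within each item $A$, join every element to the members of its witness that lie in $A$. The connected components are the fragments of $A$.

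Form a weighted hypergraph on $W^+$ with two kinds of edges.

- Each anchor contributes its support, with weight $1$.
- Each fragment $(A,B)$ contributes the set of anchors in the supports of its tasks, with weight $w_A$.

Edges have size at most $2r/\tau$, and may be empty. We claim that, with probability at least $1-3\gamma$, there is a partition $\sigma$ of $W^+$ into classes of size at most $b_2$ such that

$$\text{the edges meeting two classes of }\sigma\text{ have total weight at most }2r\gamma N.\tag{11}$$

Consider those edges that come from anchors or pool items and lie within one part of $\mathcal P$. Let $\sigma$ be the partition of $W^+$ into their connected components. Its classes have size at most $b_2$, and at most $2rN$ of these edges suffice to generate it.

Call an item *bad* if one of its edges meets two classes of $\sigma$. If no task of a pool item is cut, then the supports within each of its fragments lie in one part of $\mathcal P$, so the item is not bad. Under (10), at most $\gamma KN/4$ pool draws are therefore bad.

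Condition on Step 1. For a set $I$ of pool indices, a *position* is either an anchor or one of the $r$ places in a draw indexed by $I$. A *description* consists of a set $I$ with $|I|\le4rN$ and two sets of positions. Given the draws indexed by $I$, a description is read as follows, ignoring vacant places.

- The options at the first set of positions, together with $S_1$, form the set at which witnesses are computed.
- The second set of positions selects the edges of the corresponding anchors and fragments. These edges generate a partition of $W^+$, and so determine which items are bad.

Under (10), the actual pair $(S_2,\sigma)$ has a description. It needs at most $N$ indices for $T_2$, at most $m\le N$ for the added supports, and at most $2rN$ for the generating edges. There are at most $6r^2N$ positions, so the number of descriptions is at most

$$\big(eK/(4r)\big)^{4rN}\,4^{6r^2N}\le K^{10r^2N}.$$

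Fix a description and the draws indexed by $I$. At least $KN/2$ independent draws remain. Suppose that the bad items have total plan weight at least $\gamma N$. Then each remaining draw is bad with probability at least $\gamma$. By the Chernoff bound, the probability that at most $\gamma KN/4$ of them are bad is at most $e^{-\gamma KN/16}$.

By the choice of $K$, these probabilities sum to at most $\gamma$ over all descriptions. Hence, with probability at least $1-3\gamma$, (10) holds and the bad items have total weight below $\gamma N$. Their edges weigh at most $r\gamma N$. The anchor edges meeting two classes weigh at most $\chi$. This proves (11).

*Step 4: finding the labels.* Start with $D=W^+$. Search by enumeration for a nonempty $P\subseteq D$, with $|P|\le b_2$, such that the edges meeting both $P$ and $D\setminus P$ weigh at most $\zeta|P|$. Declare it a *piece*, remove it from $D$, and repeat while possible.

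Call an edge *broken* if it lies neither within one piece nor within the final $D$. Each broken edge is counted when the first piece that it meets is removed. Broken edges therefore weigh at most $2\zeta rN$.

Suppose that (11) holds. Every nonempty intersection of a class of $\sigma$ with the final $D$ fails the removal test. Summing over these intersections gives

$$\zeta|D|\le(2r/\tau)\cdot2r\gamma N,$$

so $|D|\le\xi N$. Since $|D|\le2rN$ always, we obtain $\mathbb E|D|\le\xi N+6r\gamma N\le2\xi N$.

Give each piece a label $i$, with $W_i$ equal to that piece. Assign to it every fragment whose edge is nonempty and lies in the piece. Discard the labels whose load exceeds $k$. There are at most $N/k$ of them, so their pieces contain at most $\xi N$ anchors.

Let $S$ be the union of $S_2$, $D$ and the discarded pieces. Give every fragment that now has no label a label of its own, with $W_i=\emptyset$. Such a label has load at most $r\le k$. This is a localization with the required size and loads. Adding the contributions of $S_1$, $T_2$, the supports, $D$ and the discarded pieces gives $\mathbb E|S|\le6\xi N$.

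It remains to expand the two sums in (7) by the chain rule, in the orders of Step 1. If the edge of an anchor or fragment is not broken, each corresponding term is conditioned on its witness and on $S_2$. It is therefore at most its price at $S_2$, and hence at most its price at $S_1$. A broken edge contributes at most $r$ times its weight. Thus

$$\Gamma\le2|S|+\Pi+2\zeta r^2N-g(W^+).$$

Taking expectations and using (9) proves (8). ∎

We next regroup fragments that share a label. Fix a localization from Lemma 3 and put $r'=\lceil2k/\xi\rceil\ge4r$. A *bundle* is a nonempty collection of pairwise disjoint fragments with a common label and total size at most $r'$. Let $\mathcal Q(w)$ be the polytope of nonnegative bundle weights $z$ satisfying

$$\sum_{J\ni(A,B)}z_J\le w_A\quad\text{for each fragment},\qquad
\sum_{J\text{ with label }i}z_J\le1+\frac{2\operatorname{load}_i(w)}{r'}\quad\text{for each label}.\tag{12}$$

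Replacing each bundle by its union maps $z\in\mathcal Q(w)$ linearly to a plan $w'(z)$ of order $r'$.

To *round* $z$, choose at most one bundle for each label, independently across labels, taking $J$ with probability $(1-\xi)z_J$. This is possible because the weights for each label sum to at most $1+\xi$. Let $\tilde Y$ be the union of the chosen bundles if their sizes sum to at most $N$. Otherwise let $\tilde Y=\emptyset$.

**Lemma 4.** *If $N\ge2r'/\xi^3$, then for every $z\in\mathcal Q(w)$, with $w'=w'(z)$,*

$$L_S(w')\le\mathbb E\big[g(\tilde Y)-\Psi(w',W^+\cup\tilde Y)\big]+\Gamma+3\xi N.\tag{13}$$

**Proof.** Let $A_i$ be the union of the bundle chosen for label $i$, or the empty set if none is chosen. Put $Y_0=\bigcup_iA_i$. By Lemma 1,

$$\sum_ig(A_i|S)-g(Y_0|S)\le\sum_ig(A_i\cup W_i|S)-g(Y_0\cup W^+|S).$$

We also have $g(S)+g(Y_0|S)\le|S|+g(Y_0)$ and $g(Y_0\cup W^+|S)\ge g(W^+)+g(Y_0|W^+)-|S|$. Therefore

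$$\begin{aligned}
g(S)+\sum_ig(A_i|S)\le{}&g(Y_0)-g(Y_0|W^+)\\
&+\Big[2|S|+\sum_ig(W_i|S)+\sum_ig(A_i|W_i\cup S)-g(W^+)\Big].
\end{aligned}$$

The left side has mean at least $L_S(w')-\xi N$. By subadditivity and (12), the bracket has mean at most $\Gamma$.

Each $A_i$ is independent of the earlier ones. Averaging over $A_i$ first, and then enlarging the conditioning set, gives

$$\begin{aligned}
\mathbb E\,g(Y_0|W^+)&=\sum_i\mathbb E\,g\Big(A_i\,\Big|\,W^+\cup\bigcup_{j<i}A_j\Big)\\
&\ge(1-\xi)\,\mathbb E\,\Psi(w',W^+\cup Y_0)\\
&\ge\mathbb E\,\Psi(w',W^+\cup Y_0)-\xi N.
\end{aligned}$$

This proves (13) with $Y_0$ in place of $\tilde Y$ and error $2\xi N$.

Finally, $n=\sum_i|A_i|$ has mean $\bar n\le(1-\xi)N$ and variance at most $r'N$. Replacing $Y_0$ by $\tilde Y$ matters only when $n>N$. In that case $n-\bar n\ge\xi n$, and the loss is at most

$$n+N\le\frac{2(n-\bar n)^2}{\xi^2N}.$$

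The expected loss is at most $2r'/\xi^2\le\xi N$. ∎

### 4.2. Recursive construction of the performance bound

Algorithm 1 takes a depth $d\ge1$, a plan $w$ of order $r$, and a set $W$ with $|W|\le rN$.

**Algorithm 1.** $\mathrm{Bound}(d,r,w,W)$

1. Compute a localization by Lemma 3.
2. Run the method of Lemma 2 on $\mathcal Q(w)$. In round $t$:
   - Put $w^t=w'(z^t)$ and round $z^t$ to $\tilde Y^t$. Put $W^t=W^+\cup\tilde Y^t$.
   - If $d=1$, put $L^t=L_S$. Otherwise put
   $$L^t=\tfrac1dL_S+\big(1-\tfrac1d\big)\,\mathrm{Bound}(d-1,r',w^t,W^t).$$
   - Supply the function $z\mapsto L^t(w'(z))$ to the method.
3. Let $\bar L$ be the average of the $L^t$, with constant term $\bar c$. Maximize $\bar L(w'(z))$ over $\mathcal Q(w)$. Let $\pi_{A,B}\ge0$ and $\nu_i\ge0$ be optimal dual variables for (12).
4. Form the affine function of plans $\hat w$ of order $r$ given by
$$L(\hat w)=\bar c+\sum_{(A,B)}\pi_{A,B}\,\hat w_A+\sum_i\nu_i\Big(1+\frac{2\operatorname{load}_i(\hat w)}{r'}\Big).\tag{14}$$
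Lower each coefficient $p_A$ to $\min\{p_A,|A|\}$ and return the result.

The recursive calls are admissible because $|W^t|\le3rN\le r'N$.

**Lemma 5.** *Suppose that $N$ is large enough for Lemmas 3 and 4 at every level. Then Algorithm 1 always returns a majorant $L$. Let $v$ be the largest value $g(\tilde Y)$ among the sets rounded during the call, including its recursive calls. If the problem is $b$-local, then*

$$\mathbb E\,L(w)\le\mathbb E\,v+\Psi(w,W)/d+18\xi N+d.\tag{15}$$

**Proof.** We use induction on $d$. By (5) and the induction hypothesis, $\bar L$ is a majorant of order $r'$.

Let $\hat w$ be an integer plan that partitions $Y$. For each label, pack the fragments of its items into bundles, opening a new bundle only when the next fragment does not fit. Every bundle but the last has size at least $r'/2$. This gives an integer point $z\in\mathcal Q(\hat w)$ such that $w'(z)$ partitions $Y$.

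Dual feasibility does not depend on the right sides in (12). By weak duality, (14) is therefore at least $\bar L(w'(z))\ge g(Y)$.

Lowering the coefficients preserves this property. Indeed, apply the original inequality to the items whose coefficients are unchanged, and add $g(A)\le|A|$ for each other item. Hence the output is a majorant.

For (15), strong duality and Lemma 2 show that $L(w)$ is at most $1$ plus the average of the values $L^t(w^t)$. For $d>1$, apply Lemma 4 and the induction hypothesis conditionally on the preceding random choices:

$$\begin{aligned}
\mathbb E\,L^t(w^t)\le{}&\frac1d\,\mathbb E\big[v-\Psi(w^t,W^t)+\Gamma+3\xi N\big]\\
&+\frac{d-1}d\,\mathbb E\Big[v+\frac{\Psi(w^t,W^t)}{d-1}+18\xi N+d-1\Big].
\end{aligned}$$

The two potential terms cancel. For $d=1$, the second line is absent and we use $\Psi\ge0$. In both cases, (8) gives

$$\mathbb E\,L^t(w^t)\le\mathbb E\,v+\Psi(w,W)/d+18\xi N+d-1,$$

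which proves (15). ∎

Take $d=\lceil1/\xi\rceil$. The orders reached from $r=1$ depend only on $\varepsilon$ and $b$. Choose $N_0=N_0(\varepsilon,b)\ge(d+1)/\xi$ large enough for Lemmas 3 and 4 at all these orders.

If $N<N_0$, solve (1) by exhaustive search. Let $Y^c$ be an optimum and put $\alpha_c=f^*$.

Otherwise, run the method of Lemma 2 on the polytope of plans of order $1$, answering each plan $w$ with $\mathrm{Bound}(d,1,w,\emptyset)$. Write the average answer as $c+\sum_yp_yw_y$, and define

$$\alpha_c=f(Z^q)+\omega\Big(c+\max_{|Y|\le N}\sum_{y\in Y}p_y\Big).\tag{16}$$

To obtain $Y^c$, take the union of $Z^q$ and the rounded set of largest $g$-value. While it has more than $N$ elements, delete one whose removal loses the least value.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $b$. The pair $(\alpha_c,Y^c)$ is computed from evaluations of $f$ in time polynomial in $M$, where the polynomial depends only on $\varepsilon$ and $b$. Put $\beta_c=f(Y^G)/\alpha_c$.*

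*(a) For every polymatroid function and every outcome of the random choices,*

$$f(Y^c)\le f^*\le\alpha_c,\qquad\beta_c\le f(Y^G)/f^*.$$

*(b) If the problem is $b$-local, then*

$$\mathbb E[\alpha_c-f(Y^c)]\le\varepsilon f^*,\qquad\mathbb E\,\beta_c\ge(1-\varepsilon)\,f(Y^G)/f^*.$$

**Proof.** The case $N<N_0$ is immediate. Otherwise, each call has polynomially many items, witnesses, bundles and rounds, and the recursion has constant depth. This gives the running time.

The average answer is a majorant, and $f(Y)\le f(Z^q)+\omega g(Y)$ for every $Y$. This proves (a).

For (b), let $v$ be the largest $g$-value of a rounded set. By Lemmas 2 and 5, the parenthesis in (16) has mean at most

$$\mathbb E\,v+N/d+18\xi N+d+1\le\mathbb E\,v+20\xi N.$$

Before the deletions, our set has value $f(Z^q)+\omega v$ and at most $N+q$ elements. By submodularity, the cheapest deletion from a set of size $n$ loses at most a fraction $1/n$ of its value. Hence

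$$f(Z^q)+\omega v\le(1+q/N)f(Y^c)\le f(Y^c)+2\theta f^*.$$

Since $\omega N\le f^*/\theta$, the expected gap is at most $(2\theta+20\xi/\theta)f^*=\varepsilon f^*$. The last claim follows from $f^*/\alpha_c\ge1-(\alpha_c-f^*)/f^*$. ∎

### 4.3. Discussion

Locality never has to be verified. A wrong choice of $b$ can make the bound loose but cannot make it false, and the observed gap $\alpha_c-f(Y^c)$ shows how accurate a run was.

The guarantee can also be made to hold with high probability. For a local problem, a run has gap at most $2\varepsilon f^*$ with probability at least $1/2$. The best of $t$ independent runs therefore fails to reach this gap with probability at most $2^{-t}$.

Like the bound of Welikala et al. (2022), (16) adds the value of a greedy prefix to a bound on the residual problem. Its coefficients $p_y$ account for overlap among the residual options themselves. The recursion handles a further difficulty: several options can jointly duplicate the value of another even when no pair overlaps. Each regrouping may expose such an effect, and the potential $\Psi$ pays for it.

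## 5. Application to multi-agent coverage problems

### 5.1. Multi-agent coverage problem formulation

We use the model of Welikala et al. (2022). The feasible space $F\subset\mathbb R^2$ is a polygon with polygonal obstacles removed, and $R\ge0$ is an integrable event density. An agent at $y$ detects an event at $x$ with probability $p(x,y)=e^{-\lambda\|x-y\|}$ if $\|x-y\|\le\delta$ and the segment $xy$ lies in $F$. Otherwise $p(x,y)=0$. The objective is

$$f(A)=\int_F\Big(1-\prod_{y\in A}\big(1-p(x,y)\big)\Big)R(x)\,dx.\tag{17}$$

Options are candidate positions, and several options may share a position. Put $\ell=\min\{\delta,1/\lambda\}$.

**Assumption 1.** The space $F$ is a union of convex cells of diameter at most $\ell$. Each cell contains at least $N$ options, and every axis-parallel square of side $\ell$ meets at most $\kappa$ cells.

If $F$ has $n$ vertices, overlaying a trapezoidal decomposition with a grid of side $\ell/2$ gives $\kappa=O(n)$. If agents may share a position, one position per cell suffices, listed $N$ times.

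### 5.2. Locality of the coverage objective

Let $\mu_S$ be the measure with density $R(x)\prod_{y\in S}(1-p(x,y))$. Given a partition $\mathcal P$ of $W$, let the options in $W\setminus S$ detect independently. Write $\psi(x)$ for the probability that options from at least two parts detect an event at $x$.

**Lemma 6.** *For an objective of the form (17) and an $\eta$-sample $T$ of $W$,*

$$\mathbb E\,\rho(\mathcal P|S\cup T)\le\eta^{-1}\int\psi\,d\mu_S.$$

**Proof.** Suppose that an event missed by $S$ is detected by $n$ options of $W$, belonging to $j$ parts. It contributes $\max\{j-1,0\}$ to the redundancy if none of these options is in $T$, and zero otherwise. Its expected contribution is zero for $j\le1$. For $j\ge2$, it is at most $n(1-\eta)^n\le1/\eta$. ∎

**Theorem 2.** *Under Assumption 1, the coverage problem is $b$-local with $b(\eta)=O(\kappa^3\eta^{-6})$, where the implied constant is absolute. Thus Theorem 1(b) applies, with an exponent depending only on $\varepsilon$ and $\kappa$.*

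**Proof.** Fix $S$ and $W$, and write $\Lambda=\Lambda(S)$. An option detects every point of its cell with probability at least $1/e$. If a cell contains an option outside $S$, its $\mu_S$-measure is therefore at most $e\Lambda$. Otherwise, its measure is at most

$$(1-1/e)^N\,ef^*\le ef^*/N\le e\Lambda.$$

Hence every axis-parallel square of side $\ell$ has measure at most $e\kappa\Lambda$.

Take a uniformly shifted grid of side $K\ell$, with $K$ an integer. It separates $x$ from $y$ with probability at most $2\|x-y\|/(K\ell)$. Moreover, $p(x,y)\le e^{1-\|x-y\|/\ell}$. Sum these estimates over squares of side $\ell$. The integral of $p(\cdot,y)$ against $\mu_S$, outside the grid square of $y$, then has mean $O(\kappa\Lambda/K)$. Fix a shift for which these integrals sum over $y\in W$ to $O(\kappa\Lambda|W|/K)$.

Call a grid square *crowded* if it contains more than $b$ options of $W$. Make those options singleton parts. In every other grid square, let the options form one part. The crowded squares have total measure at most $(|W|/b)K^2e\kappa\Lambda$. Outside them, detection by two parts requires detection from another grid square. Therefore

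$$\int\psi\,d\mu_S=O\big(\kappa\Lambda|W|\,(1/K+K^2/b)\big).$$

Suitable choices $K=O(\kappa/\eta^2)$ and $b=O(\kappa K^2/\eta^2)$ make this at most $\eta^2\Lambda|W|$. Lemma 6 now gives (3). ∎

### 5.3. Other sensing objectives

We use the following form of the planar separator theorem. For any $K\ge1$, deleting $O(n/\sqrt K)$ suitable vertices from an $n$-vertex planar graph leaves components of size at most $K$ (Lipton & Tarjan, 1980).

A family of regions *has planar supports* if every subfamily is the vertex set of a planar graph in which the regions containing any given point induce a connected subgraph. Disks of arbitrary radii and, more generally, pseudo-disks have this property (Raman & Ray, 2020).

**Proposition 1.** *Let the regions $V_y$ have planar supports. Suppose that $p(x,y)\ge p_0>0$ on $V_y$ and $p(x,y)=0$ elsewhere. Then (17) is $b$-local with $b(\eta)=O(p_0^{-2}\eta^{-4})$.*

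**Proof.** Delete at most $p_0\eta^2|W|$ vertices from the support graph of $W\setminus S$, leaving components of size at most $b(\eta)$. Use these components as parts, and make all other options of $W$ singletons. Then $\psi$ vanishes outside the deleted regions. Each deleted region has $\mu_S$-measure at most $\Lambda(S)/p_0$. Lemma 6 completes the proof. ∎

The next objective need not be a coverage function. Let $\phi$ be a random field with a finite alphabet on an $n$-vertex planar graph of bounded degree. Assume that its distribution is a product of vertex and edge factors.

Each option $y$ gives a finite-valued reading $O_y$. The readings are independent given $\phi$, and each depends only on a connected *footprint* of at most $n_0$ vertices. The mutual information $f(A)=I(\phi;O_A)$ is then a polymatroid function (Krause & Guestrin, 2005).

**Proposition 2.** *If $f^*\ge c(n+N)$ for some $c>0$, this problem is $b$-local with $b(\eta)=O(\eta^{-6})$. The constant depends only on $c$, $n_0$, the degree bound and the alphabet size.*

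**Proof.** Delete a set $J_0$ of $O(n/\sqrt K)$ vertices, leaving components of size at most $K$. Let $J_1$ be the set of vertices within distance $n_0$ of $J_0$, so that $|J_1|=O(n/\sqrt K)$. Every footprint lies in $J_1$ or in one component.

Call a component crowded if it contains the footprints of more than $b$ options of $W$. Let $J$ be the union of $J_1$ and the crowded components. Then $|J|\le|J_1|+K|W|/b$.

For each uncrowded component, let the options of $W$ with footprints inside it form one part. Make the remaining options singletons, and call their set $W'$. Their footprints lie in $J$.

Given $\phi_J$ and $O_{S\cup T}$, the distribution factors over the components, so the readings of different parts are independent. The entropies $H(O_y|\phi)$ cancel in (2). Hence

$$\rho(\mathcal P|S\cup T)=\sum_PH(O_P|O_{S\cup T})-H(O_W|O_{S\cup T})\le\sum_PI(O_P;\phi_J|O_{S\cup T}).$$

For an uncrowded component, the conditional law of $O_P$ depends on $\phi_J$ only through vertices of $J_1$ in or adjacent to that component. Since degrees are bounded, these terms sum to $O(|J_1|)$.

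The singleton terms sum to at most $\sum_{y\in W'}\Delta f(y|S\cup T)$. By the chain rule and submodularity,

$$\eta\sum_{y\in W'}\mathbb E\,\Delta f(y|S\cup T)\le\mathbb E\,f(T\cap W')\le H(\phi_J)=O(|J|).$$

The expected redundancy is thus $O\big(\eta^{-1}(n/\sqrt K+K|W|/b)\big)$. Suitable choices $K=O(\eta^{-4})$ and $b=O(\eta^{-6})$ make it at most

$$\eta c(n+|W|)\le\eta(N+|W|)f^*/N.\qquad∎$$

### 5.4. Comparison with previous bounds

The first comparison shows that a low value of $\beta_u$ can be due entirely to the bound.

**Proposition 3.** *For every $N\ge2$ there are obstacle-free problems satisfying Assumption 1, with $\kappa=O(1)$, for which $Y^G$ is optimal and $\beta_u$ is arbitrarily close to $\beta_f$.*

**Proof.** Let $F$ be a rectangle divided into square cells, and take $\lambda=0$. Concentrate $R$ in $n>N$ cells that are pairwise more than $2\delta$ apart. Give the $j$th of them mass $(1-1/N)^{j-1}/N$. No agent reaches two of these cells, so the greedy solution is optimal, with value $\beta_f$.

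For $j<n$ we have $f(Z^j)=1-(1-1/N)^j$, and the $N$ largest marginal gains sum to $(1-1/N)^j$. Substitution shows that every quantity defining $\alpha_u$ is at least $f(X)=1-(1-1/N)^n$. Thus $\beta_u=\beta_f/f(X)$, which tends to $\beta_f$ as $n\to\infty$. ∎

On the same problems, Theorem 2 gives $\mathbb E\beta_c\ge1-\varepsilon$. The second comparison concerns every unconditionally valid bound. It uses a hidden-set argument in the style of Nemhauser and Wolsey (1978).

**Proposition 4.** *For all $M>N\ge2$ there is a coverage problem satisfying Assumption 1, with $\kappa=1$, that has the following property. Any upper bound valid for all polymatroid functions and deduced from fewer than $\binom MN$ evaluations is at least $(1+3^{-N-3})f^*$.*

**Proof.** Let $F$ be a square with diagonal $1/\lambda\le\delta$, and let $R$ be uniform with total mass $1$. Place all options at one corner, and write $p(x)$ for their common detection probability. Every $N$-set has value $f^*\le1$.

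On at least half of $F$ we have $e^{-1}\le p\le e^{-1/2}$. Put $t=3^{-N-3}$. For $|A|\le N$ and distinct $a,a'\notin A$,

$$\Delta f(a|A)-\Delta f(a|A\cup\{a'\})=\int p^2(1-p)^{|A|}R\,dx\ge\tfrac12e^{-2}3^{-N}\ge t.$$

Likewise, $\Delta f(a|A)\ge t$. Raising the value of a single $N$-set by $t$ therefore preserves monotonicity and submodularity.

Choose an $N$-set that was not evaluated, and raise its value. The resulting function agrees with every observation and has optimum $f^*+t\ge(1+t)f^*$. ∎

For small $\varepsilon$, take $N=\lfloor\log_3(1/\varepsilon)\rfloor-4$ and let $M$ grow. The exponent in Theorem 1 must then be $\Omega(\log(1/\varepsilon))$, even without obstacles.

## 6. Conclusion

A performance bound can be valid for every polymatroid function and still approach the true greedy ratio on every local problem, using function values alone. This includes multi-agent coverage under Assumption 1 with bounded $\kappa$, uniformly over team sizes, event densities, sensing ranges and decay rates. The exponent obtained here is much larger than the logarithmic lower bound. Determining its true growth, and finding practical versions of the first levels of the recursion, remain open.

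## References

Balkanski, E., Qian, S., & Singer, Y. (2021). Instance specific approximations for submodular maximization. arXiv:2102.11911.

Bhore, S., Chan, T. M., & Manurangsi, P. (2026). Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

Chakrabarty, D., & Cote, L. (2023). A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808.

Chaplick, S., De, M., Ravsky, A., & Spoerhase, J. (2016). Approximation schemes for geometric coverage problems. arXiv:1607.06665.

Conforti, M., & Cornuéjols, G. (1984). Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 7(3), 251–274.

Elek, G. (2007). The combinatorial cost. *L'Enseignement Mathématique*, 53.

Hassidim, A., Kelner, J. A., Nguyen, H. N., & Onak, K. (2009). Local graph partitions for approximation and testing. In *Proc. FOCS*.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1), 130–136.

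Krause, A., & Guestrin, C. (2005). Near-optimal nonmyopic value of information in graphical models. In *Proc. UAI*.

Leskovec, J., Krause, A., Guestrin, C., Faloutsos, C., VanBriesen, J., & Glance, N. (2007). Cost-effective outbreak detection in networks. In *Proc. KDD*.

Lipton, R. J., & Tarjan, R. E. (1980). Applications of a planar separator theorem. *SIAM Journal on Computing*, 9(3), 615–627.

Littlestone, N., & Warmuth, M. (1986). *Relating data compression and learnability*. Technical report, University of California, Santa Cruz.

Liu, Y., Chong, E. K. P., & Pezeshki, A. (2018). Improved bounds for the greedy strategy in optimization problems with curvature. *Journal of Combinatorial Optimization*, 37(4), 1126–1149.

Nemhauser, G. L., & Wolsey, L. A. (1978). Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 177–188.

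Nemhauser, G. L., Wolsey, L. A., & Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1), 265–294.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

Raman, R., & Ray, S. (2020). Constructing planar support for non-piercing regions. *Discrete & Computational Geometry*, 64.

Romero, M., Wrochna, M., & Živný, S. (2023). Pliability and approximating Max-CSPs. *Journal of the ACM*, 70(6).

Wang, Z., Moran, B., Wang, X., & Pan, Q. (2016). Approximation for maximizing monotone non-decreasing set functions with a greedy method. *Journal of Combinatorial Optimization*, 31(1), 29–43.

Welikala, S., & Cassandras, C. G. (2024). Performance-guaranteed solutions for multi-agent optimal coverage problems using submodularity, curvature, and greedy algorithms. arXiv:2403.14028.

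Welikala, S., Cassandras, C. G., Lin, H., & Antsaklis, P. J. (2022). A new performance bound for submodular maximization problems and its application to multi-agent optimal coverage problems. *Automatica*, 144, 110493.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*.
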